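# THE SHORTEST TRAFFIC SURVEY THAT YIELDS INDEPENDENT POISSON LINK COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiess's maximum likelihood model with observed link volumes requires independent Poisson counts, which he obtains by counting the links at different times. We determine how far such a survey can be shortened. Routes are fixed, traffic is stationary and Poisson, and the counts from finitely many periods may be processed by any randomized rule. The answer depends on the graph that joins two links when they share a route. If every link and every such pair is itself a route, the least duration giving exactly independent counts is the fractional chromatic number of this graph. Under a weaker condition, satisfied when segments of routes are routes, the least duration giving independence in the heavy traffic limit is the Lovász number of the complementary graph. The least numbers of periods in the two cases are the chromatic number and the real orthogonal rank. For durations strictly between the largest number of counted links on a route and the Lovász number, the least limiting error with $r$ equal periods is positive and decreases exponentially in $r$. Examples show that Spiess's survey is optimal for link chains carrying all origin-destination pairs, and that the two least durations can be exponentially far apart.

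## 1. Introduction

Spiess [13, Section 6] estimates an origin-destination (O-D) matrix from a sample matrix and one observed volume $v_a$ for each link $a$ of a set $A$. His likelihood function and his chi-square test assume that the $v_a$ are independent Poisson variables whose means $V_a$ are the volumes per unit of time. As he notes, the model of Van Zuylen and Branston [15] needs the same assumption. Simultaneous counts violate it, because one vehicle may pass several counters. His remedy is to count each link at a separate time, which takes $|A|$ units of time.

Later authors, among them Vardi [16] and Hazelton [5], work with the joint distribution of simultaneous counts. This retains all the information in the data, but gives up the simple convex program of [13]. We ask a different question: how long must traffic be observed if the independent model is to be supplied with data that satisfy its assumptions?

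One saving is immediate. Let the *conflict graph* $G$ join two links when some route uses both. Links that are pairwise non-adjacent can be counted together, so the fractional chromatic number $\chi^*$ of $G$ is a sufficient duration. This use of fractional colorings of a dependency graph is familiar from Janson [6]. However, one could also count all links all the time, and then combine the counts, estimate their correlations or add noise. A lower bound has to cover every such procedure.

We obtain the values in Table 1, for fixed routes and stationary Poisson traffic. Here $\chi$ is the chromatic number of $G$, $\xi$ is its real orthogonal rank, and $\vartheta$ is the Lovász number of its complement. The two minima in a row are taken separately.

| Independence | Least duration | Least number of periods | Sufficient condition on the routes | Propositions |
|---|---|---|---|---|
| exact | $\chi^*$ | $\chi$ | single links and conflicting pairs are routes | 2 |
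| in the heavy traffic limit | $\vartheta$ | $\xi$ | the same, or segments of routes are routes | 4, 6, 7 |

*Table 1: Main results*

The main result is the lower bound $\vartheta$. It does not come from a shortage of information about the volumes. If no route has more than $k$ counted links, the correlation matrix of the counts has no eigenvalue above $k$, and a comparison of variances only shows that the duration is at least $k$. We show that a rule which works for the correlation matrices that traffic can produce must, by analytic continuation, also work for those produced by O-D matrices with negative entries. The eigenvalues of these come arbitrarily close to $\vartheta$.

Our formulation is an instance of the comparison of experiments of Blackwell [2] and Le Cam [7]. Weights with prescribed sums and inner products were used to remove unknown variances by Scheffé [12] and Stein [14], and analytic methods for nuisance parameters were developed by Linnik [8]. The closest recent work that we know is that of Dharamshi et al. [3]. They split Gaussian data with unknown covariance into independent parts by rotating several observations, and prove that a single observation cannot be split. The coordinates within each of their parts remain correlated, whereas we must make the coordinates independent. We know of no earlier lower bound for the survey problem.

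Section 2 defines the model and Section 3 treats exact independence. Section 4 gives an algorithm for heavy traffic, with examples, and Section 5 proves that it is optimal. Section 6 considers shorter surveys with many periods, and Section 7 concludes.

## 2. A Model of the Counting Survey

Let $I$ be the finite set of O-D pairs and let $m=|A|$. The *route* of pair $i$ is the non-empty set of counted links that it uses, and $n_i\in\{0,1\}^A$ is its incidence vector. Every link lies on some route, and $k$ is the largest size of a route. For an O-D matrix $T\in\mathbb R^I$ put

$$V(T)=\sum_i T_i n_i,\qquad S(T)=\sum_i T_i\,n_in_i^{\top}. \tag{1}$$

The diagonal of $S(T)$ is $V(T)$.

A *survey* consists of $r$ periods of fixed lengths $\tau_1,\dots,\tau_r>0$. Its *duration* is $\tau=\sum_j\tau_j$. The numbers $X_{ij}$ of trips of pair $i$ in period $j$ are independent Poisson variables with means $\tau_jT_i$. We observe only the link counts

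$$x_{aj}=\sum_i n_{ia}X_{ij},\qquad a\in A,\ j=1,\dots,r. \tag{2}$$

Thus a trip is recorded in the same period on all of its links.

A *rule* is a conditional distribution $\rho(\nu\mid x)$ for an output $v\in\mathbb N^A$. It may depend on the network and the survey, but not on $T$. Its *error* at $T$ is the total variation distance between the law of $v$ and the law of independent Poisson variables with means $V_a(T)$. If $v$ is used in Spiess's model with an independent sample matrix, every probability concerning his estimate or his test is within this error of its value under his assumptions.

A survey is *exact* if some rule has error zero on a non-empty open set of positive matrices. To describe heavy traffic, call a compact set $K\subset(0,\infty)^I$ with non-empty interior a *range*, and put

$$e_N(K)=\inf_\rho\ \sup_{T\in K}\ (\text{error of }\rho\text{ at }NT). \tag{3}$$

A survey is *asymptotically exact* if $e_N(K)\to0$ as $N\to\infty$ for every range $K$. The periods remain fixed in this limit.

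We shall use three conditions on the routes, each of which implies the previous one.

- **(C1)** For every link $a$, some pair $i(a)$ has the route $\{a\}$.
- **(C2)** Condition (C1) holds. Moreover, for every edge $ab$ of $G$ there is a set $B\subset A\setminus\{a,b\}$, either empty or a route, such that $B\cup\{a\}$, $B\cup\{b\}$ and $B\cup\{a,b\}$ are routes.
- **(C3)** Condition (C1) holds, and $\{a,b\}$ is a route for every edge $ab$ of $G$.

Condition (C2) holds whenever every run of consecutive counted links of a route is again a route. It suffices to take for $B$ the links strictly between $a$ and $b$.

We next recall the graph parameters. A set of links is *stable* if it contains no edge. The number $\chi^*$ is the least total weight of a family of stable sets that covers every link with weight at least 1. A *representation* of $G$ is a family of unit vectors $u_a\in\mathbb R^d$ with $u_a\cdot u_b=0$ on every edge, and $\xi$ is the least possible $d$. Finally,

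$$\vartheta=\min\{\,|q|^2:\ (u_a)\text{ is a representation and } q\cdot u_a\ge1\text{ for all }a\,\}. \tag{4}$$

Let $\mathcal M$ be the convex set of positive definite matrices with unit diagonal that vanish at all pairs of distinct non-adjacent links. Lovász [9] proved that

$$\vartheta=\sup_{M\in\mathcal M}\lambda_{\max}(M),\qquad \vartheta\le\chi^*,\qquad\vartheta\le\xi. \tag{5}$$

The first formula is his Theorem 5 written in terms of Gram matrices. He allows singular matrices, which are limits of their mixtures with the identity. Since a route is a clique of $G$, the formula gives $k\le\vartheta$.

For positive $T$, let $M(T)=D^{-1/2}S(T)D^{-1/2}$, where $D=\operatorname{diag}V(T)$. This is the correlation matrix of the counts in one period.

**Proposition 1:** Let $T^\circ$ be positive and $D=\operatorname{diag}V(T^\circ)$.

a) We have $\lambda_{\max}(M(T^\circ))\le k$. Under (C1), $M(T^\circ)\in\mathcal M$.

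b) Under (C2), there is an affine map $M\mapsto T[M]$ from $\mathcal M$ to $\mathbb R^I$ such that $T[M(T^\circ)]=T^\circ$ and $S(T[M])=D^{1/2}MD^{1/2}$. In particular, $V(T[M])=V(T^\circ)$.

**Proof:** The Cauchy-Schwarz inequality gives

$$y^\top S(T^\circ)y=\sum_iT_i^\circ(n_i\cdot y)^2\le k\sum_aV_a(T^\circ)y_a^2.$$

Under (C1) the left side is at least $\sum_aT^\circ_{i(a)}y_a^2$. This proves a).

Let $e_a$ denote the coordinate vectors. The image of the linear map $S$ contains each $e_ae_a^\top$. If we give the sets $B\cup\{a,b\}$, $B\cup\{a\}$, $B\cup\{b\}$ and $B$ of (C2) the demands $1,-1,-1,1$, we obtain $e_ae_b^\top+e_be_a^\top$. Hence $S$ maps onto the symmetric matrices supported on the diagonal and the edges. Applying a linear right inverse to $D^{1/2}(M-M(T^\circ))D^{1/2}$ and adding $T^\circ$ proves b). ■

Note that $T[M]$ may have negative entries when $M$ is far from $M(T^\circ)$.

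## 3. Exact Independence

A *schedule* assigns a stable set $B_j$ to each period. It covers link $a$ for the time $\ell_a=\sum_{j:\,a\in B_j}\tau_j$. The sums $\sum_{j:\,a\in B_j}x_{aj}$ are Poisson with means $\ell_aV_a$, and they are independent because no $X_{ij}$ occurs in two of them. If all $\ell_a\ge1$, we obtain a rule with error zero by retaining each counted unit with probability $1/\ell_a$.

Every network therefore has an exact survey of duration $\chi^*$, and one with $\chi$ periods. Under (C3), no other rule does better.

**Proposition 2:** A rule with error zero on a non-empty open set has error zero at every positive $T$. Under (C3), every exact survey satisfies $\tau\ge\chi^*$ and $r\ge\chi$.

**Proof:** Fix $\nu\in\mathbb N^A$ and let $|\nu|=\sum_a\nu_a$. On the open set we have

$$\sum_X\rho(\nu\mid x(X))\prod_{i,j}\frac{(\tau_jT_i)^{X_{ij}}}{X_{ij}!}
=\exp\Big(\tau\sum_iT_i-\sum_aV_a\Big)\prod_a\frac{V_a^{\nu_a}}{\nu_a!}. \tag{6}$$

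Both sides are entire functions of $T$, so (6) is an identity of power series. This proves the first assertion.

The right side has no term of degree less than $|\nu|$, and all terms on the left have non-negative coefficients. Hence

$$\rho(\nu\mid x)=0\quad\text{whenever fewer than }|\nu|\text{ trips can produce }x. \tag{7}$$

Comparing the coefficients of $\prod_aT_{i(a)}^{\nu_a}$ in (6) gives

$$\sum_{x:\ \sum_jx_{aj}=\nu_a,\ a\in A}\rho(\nu\mid x)\prod_{a,j}\frac{\tau_j^{x_{aj}}}{x_{aj}!}=\prod_a\frac1{\nu_a!}. \tag{8}$$

Each $x$ in this sum is produced by $|\nu|$ trips that use one link each. Suppose that $x_{aj}$ and $x_{bj}$ are both positive for some edge $ab$. By (C3), two of these trips can be replaced by a single trip on $\{a,b\}$, so $\rho(\nu\mid x)=0$ by (7). Thus every $x$ that contributes to (8) is supported on a schedule. Using $\rho\le1$ and the multinomial theorem, we obtain

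$$1\le\sum_{\text{schedules}}\ \prod_a\ell_a^{\nu_a}. \tag{9}$$

For $\nu=(1,\dots,1)$, this shows that some schedule covers every link. Hence $r\ge\chi$.

By linear programming duality, there is a non-zero $\mu\in\mathbb N^A$ such that $\sum_{a\in B}\mu_a\le|\mu|/\chi^*$ for every stable set $B$. Apply (9) to arbitrarily large multiples of $\mu$. Since there are finitely many schedules, one of them satisfies $\prod_a\ell_a^{\mu_a}\ge1$. The inequality of arithmetic and geometric means then gives

$$|\mu|\le\sum_a\mu_a\ell_a=\sum_j\tau_j\sum_{a\in B_j}\mu_a\le\frac{\tau|\mu|}{\chi^*}.\qquad ■$$

## 4. A Weighting Algorithm for Heavy Traffic

When the counts are large, a positive covariance in one period can be cancelled by a negative weight in another. To make this precise we need a normal approximation in total variation. We use the following result of Ouimet [11, Theorem 3.1].

**(N)** A Poisson variable with mean $\lambda$, plus an independent variable uniform on $(-\frac12,\frac12)$, is within $O(\lambda^{-1/2})$ of $\mathcal N(\lambda,\lambda)$ in total variation.

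Let $\tilde x$ be obtained by adding independent uniform variables of this kind to the entries of $x$. Rounding recovers $x$.

**Proposition 3:** Assume (C1), and fix a survey and a range $K$. At the matrix $NT$, the joint law of the columns $\tilde x_j$ is within $O(N^{-1/2})$ of that of independent vectors $\mathcal N(N\tau_jV(T),N\tau_jS(T))$, uniformly in $T\in K$.

**Proof:** It suffices to consider one period. Attach the uniform variable of link $a$ to $X_{i(a)j}$, and use (N) to replace each of these $m$ sums by a normal variable. The vector now contains an independent normal summand whose coordinates are independent, with variances of order $N$. Adding a bounded vector that is independent of this summand therefore changes its law by $O(N^{-1/2})$. We may thus add a uniform variable to each remaining $X_{ij}$, and apply (N) to these too. The result is normal with the stated mean and covariance. ■

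Let $(u_a)$ be a representation in $\mathbb R^r$, and let $q$ satisfy $\gamma_a=q\cdot u_a\ge1$ for all $a$.

**Algorithm 1:**

STEP 0: Choose period lengths with sum $|q|^2$. Apply an orthogonal map to all the vectors so that $q=(\sqrt{\tau_1},\dots,\sqrt{\tau_r})$.

STEP 1: Carry out the survey and form $\tilde x$.

STEP 2: For each $a\in A$ compute

$$w_a=\gamma_a\sum_j\frac{u_{aj}}{\sqrt{\tau_j}}\,\tilde x_{aj}, \tag{10}$$

and round it to the nearest non-negative integer.

STEP 3: Obtain $v_a$ by retaining each unit of this integer with probability $\gamma_a^{-2}$, and STOP.

**Proposition 4:** Under (C1), the error of Algorithm 1 at $NT$ is $O(N^{-1/2})$, uniformly on every range. Hence there is an asymptotically exact survey of duration $\vartheta$ with at most $m$ periods, and there is one with $\xi$ periods.

**Proof:** Replace $\tilde x$ by the normal vectors of Proposition 3. Then $w$ is normal, with

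$$Ew_a=N\gamma_a^2V_a,\qquad \operatorname{Cov}(w_a,w_b)=N\gamma_a\gamma_b\,S_{ab}\;u_a\cdot u_b.$$

For $a\ne b$, either $S_{ab}=0$ or $u_a\cdot u_b=0$. The $w_a$ are therefore independent, and each has variance equal to its mean. By (N), the rounded values are within $O(N^{-1/2})$ of independent Poisson variables with means $N\gamma_a^2V_a$. Step 3 reduces these means to $NV_a$.

For duration $\vartheta$, take an optimal solution of (4) and project $q$ onto the span of the $u_a$. For $\xi$ periods, take a representation in $\mathbb R^\xi$ and a vector $q$ orthogonal to none of its members. Then change the signs of the $u_a$ where necessary and scale $q$. ■

As a small example, consider a ring of five links on which the routes are the single links and the pairs of consecutive links. Then $G$ is a pentagon and (C3) holds. Counting the links separately takes 5 units of time, and the best exact survey takes $\chi^*=5/2$. Lovász's representation of the pentagon [9] gives $\vartheta=\sqrt5\approx2.236$. It corresponds to three periods of length $\sqrt5/3$, with $\gamma_a=1$ and

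$$\frac{u_{aj}}{\sqrt{\tau_j}}=\frac1{\sqrt5}+\sqrt{\frac{2(\sqrt5-1)}5}\,\cos\Big(\frac{4\pi a}5-\frac{2\pi j}3\Big).$$

Indeed, $u_a\cdot u_b=\big(1+(\sqrt5-1)\cos(4\pi(a-b)/5)\big)/\sqrt5$, which is 1 for $a=b$ and 0 for consecutive links. Table 2 lists the weights.

| | $a=1$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $j=1$ | 1.090 | −0.241 | 0.918 | 0.374 | 0.096 |
| 2 | 0.374 | 0.918 | −0.241 | 1.090 | 0.096 |
| 3 | −0.122 | 0.665 | 0.665 | −0.122 | 1.150 |

*Table 2: Weights for a ring of five links*

The saving can be much larger. Every graph is the conflict graph of a network that satisfies (C3) and has $k\le2$: join the counted links by uncounted connectors, and provide one route for each vertex and each edge. Let $d$ be a multiple of 4, index the links by $\{-1,1\}^d$, and let orthogonal vectors be adjacent. Then $\vartheta\le\xi\le d$. Frankl and Rödl [4] proved that the stable sets of this graph have at most $(2-\epsilon)^d$ elements, for an absolute constant $\epsilon>0$. Consequently

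$$\vartheta\le\log_2m\qquad\text{and}\qquad\chi^*\ge m^{c}$$

for an absolute constant $c>0$.

## 5. Lower Bounds in Heavy Traffic

Throughout this section we assume (C2). Fix a range $K$ and an interior point $T^\circ$ of $K$, and let $V^\circ=V(T^\circ)$. With the map of Proposition 1, let

$$\mathcal M^\circ=\{M\in\mathcal M:\ T[M]\text{ is interior to }K\}.$$

This is a relatively open neighborhood of $M(T^\circ)$ in $\mathcal M$.

For the bound on the duration we give the rule some additional help. When the true matrix is $NT$, it may also use a sample matrix $t$, independent of the survey, whose entries are independent Poisson variables with means $sT_i$. The number $s\ge0$ is fixed, and $s=0$ is the model of Section 2. Let

$$\delta=\liminf_{N\to\infty}e_N(K)$$

for this class of rules.

For $h\in\mathbb R^A$ and $M\in\mathcal M$, let $P_{h,M}$ be the law of an $m\times r$ array $z$ with independent columns $\mathcal N(\sqrt{\tau_j}\,h,M)$. We first pass to this normal model, by a compactness argument that is standard in Le Cam's theory.

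**Proposition 5:** Let $\psi:\mathbb R^A\to\mathbb C$ be measurable and almost everywhere continuous, with $|\psi|\le1$. There is a measurable function $g(z,t)$ with $|g|\le1$ such that, for all $h\in\mathbb R^A$ and $M\in\mathcal M^\circ$,

$$\Big|\,E\,g(z,t)-\int\psi\,d\mathcal N(h,\mathrm{Id})\Big|\le2\delta. \tag{11}$$

Here $z$ has law $P_{h,M}$, and $t$ is an independent Poisson sample with means $sT[M]$. If $0\le\psi\le1$, we may take $0\le g\le1$.

**Proof:** Choose a sequence of values $N\to\infty$, and rules whose largest errors on $NK$ tend to $\delta$. Put

$$z_{aj}=\frac{\tilde x_{aj}-N\tau_jV_a^\circ}{\sqrt{N\tau_jV_a^\circ}},\qquad W_a=\frac{v_a-NV_a^\circ}{\sqrt{NV_a^\circ}}.$$

Since $z$ determines $x$, the rule defines a function $g_N(z,t)=E[\psi(W)\mid z,t]$ that does not depend on the O-D matrix. Set it to zero where $z$ corresponds to negative counts. Along a subsequence, $g_N$ has a weak-star limit $g$ in $L^\infty$, which satisfies the same bounds.

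Given $h$ and $M$, obtain $T_N$ from $T[M]$ by adding $h_a\sqrt{V^\circ_a/N}$ to each entry $i(a)$. Then $T_N\in K$ for large $N$. By Proposition 3, the law of $(z,t)$ at $NT_N$ converges in total variation to the law in the statement. Hence $E\psi(W)\to Eg$.

If $v$ had exactly the required Poisson law, $W$ would converge in distribution to $\mathcal N(h,\mathrm{Id})$. The actual value of $E\psi(W)$ differs from its value under that law by at most twice the error of the rule. This gives (11). ■

**Proposition 6:** Assume (C2) and $\tau<\vartheta$. There is a constant $C$, depending only on the network, $K$ and $\tau$, such that every survey of duration $\tau$ with $r$ periods satisfies

$$\delta\ge e^{-C(r+s)}. \tag{12}$$

In particular, every asymptotically exact survey has duration at least $\vartheta$.

**Proof:** By (5), some $M^*\in\mathcal M$ has a unit eigenvector $y$ with eigenvalue $\lambda>\tau$. Choose $\sigma$ so large that

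$$\kappa=(\sigma^{-2}+\tau/\lambda)^{-1}>1.$$

Put $M_\zeta=(1-\zeta)M(T^\circ)+\zeta M^*$ and $T(\zeta)=(1-\zeta)T^\circ+\zeta T[M^*]$. Choose $\zeta_0\in(0,1)$ such that $M_\zeta\in\mathcal M^\circ$ for $0\le\zeta\le\zeta_0$.

Write $\iota=\sqrt{-1}$. Apply Proposition 5 to $\psi(W)=e^{-\iota\eta\,y\cdot W}$, where $\eta>0$ will be chosen below. Let $\theta$ have law $\mathcal N(0,\sigma^2)$ and, given $\theta$, let $z$ have law $P_{\theta y,M_\zeta}$. For $0\le\zeta\le1$ define

$$F(\zeta)=\sum_{t\in\mathbb N^I}E\big[e^{\iota\eta\theta}g(z,t)\big]\prod_i\frac{e^{-sT_i(\zeta)}(sT_i(\zeta))^{t_i}}{t_i!}. \tag{13}$$

We estimate $F$ on $[0,\zeta_0]$, on a complex neighborhood of $[0,1]$, and at 1.

Since $\int\psi\,d\mathcal N(\theta y,\mathrm{Id})=e^{-\iota\eta\theta-\eta^2/2}$, multiplying by $e^{\iota\eta\theta}$ in (11) and averaging over $\theta$ gives

$$|F(\zeta)-e^{-\eta^2/2}|\le2\delta,\qquad0\le\zeta\le\zeta_0. \tag{14}$$

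Next, apply an orthogonal transformation to the periods so that, given $\theta$, the first column of $z$ has mean $\sqrt\tau\,\theta y$ and the others have mean zero. The density of $(\theta,z)$ becomes a product of $r$ centered normal densities. One is that of $\theta$ and the first column, and the others are all $\mathcal N(0,M_\zeta)$. The two covariance matrices involved are affine in $\zeta$, positive definite on $[0,1]$, and independent of $r$, $s$ and $\eta$.

There is therefore a bounded open rectangle $\Omega\subset\mathbb C$ containing $[0,1]$, also independent of $r$, $s$ and $\eta$, on which both densities are holomorphic $L^1$-valued functions of norm at most 2. Indeed, near $[0,1]$ the inverse covariance matrices have uniformly positive definite real parts, and the norms are continuous and equal to 1 on $[0,1]$. The absolute values of the Poisson weights in (13) sum to

$$\exp\Big(s\sum_i\big(|T_i(\zeta)|-\operatorname{Re}T_i(\zeta)\big)\Big),$$

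which is at most $e^{C_1s}$ on $\Omega$ for some constant $C_1$. Thus $F$ extends holomorphically to $\Omega$, and

$$|F(\zeta)-e^{-\eta^2/2}|\le2^{r+1}e^{C_1s},\qquad\zeta\in\Omega. \tag{15}$$

At $\zeta=1$ the pair $(\theta,z)$ has a proper normal law, although $T(1)$ need not be a possible O-D matrix. The conditional law of $\theta$ given $z$ is normal with variance

$$\big(\sigma^{-2}+\tau\,y^\top(M^*)^{-1}y\big)^{-1}=\kappa.$$

Conditioning on $z$ in (13) therefore gives $|F(1)|\le e^{C_1s-\kappa\eta^2/2}$. We now choose $\eta^2=2(C_1s+1)/(\kappa-1)$. Then $|F(1)|\le e^{-1-\eta^2/2}$, so

$$|F(1)-e^{-\eta^2/2}|\ge\tfrac12e^{-\eta^2/2}. \tag{16}$$

Let $\omega\in(0,1)$ be the value at 1 of the harmonic function on $\Omega\setminus[0,\zeta_0]$ with boundary values 1 on $[0,\zeta_0]$ and 0 on $\partial\Omega$. The function $\log|F-e^{-\eta^2/2}|$ is subharmonic. By the maximum principle (the two-constants theorem), (14)–(16) imply

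$$\tfrac12\exp\Big(-\frac{C_1s+1}{\kappa-1}\Big)\le(2\delta)^\omega\big(2^{r+1}e^{C_1s}\big)^{1-\omega}.$$

The constants $\omega$, $\kappa$ and $C_1$ do not depend on $r$ or $s$. Since $r\ge1$, this proves (12). ■

We turn to the number of periods. Here we extract a representation of $G$ from an arbitrary rule, by examining the data on which the rule produces very large outputs.

**Proposition 7:** Assume (C2) and $s=0$. If $\delta=0$, then $r\ge\xi$, whatever the duration of the survey.

**Proof:** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $y=m^{-1/2}(1,\dots,1)$. For $L>0$, apply Proposition 5 to the indicator of $\{y\cdot W\ge L\}$. We obtain a function $0\le g_L\le1$ such that

$$\int g_L\,dP_{h,M}=\Phi(y\cdot h-L) \tag{17}$$

for all $h$ and all $M\in\mathcal M^\circ$. The left side is real analytic in $M$ on the convex set $\mathcal M$. Hence (17) holds throughout $\mathcal M$, and in particular near the identity.

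Let $Q_L$ be the probability law with density $g_L/\Phi(-L)$ relative to $P_{0,\mathrm{Id}}$, and let $E_L$ be its expectation. Denote the rows of $z$ by $z_a\in\mathbb R^r$, and put $q=(\sqrt{\tau_1},\dots,\sqrt{\tau_r})$. Since $g_L$ is bounded, we may differentiate (17) under the integral at $h=0$, $M=\mathrm{Id}$. The first two derivatives in $h_a$ give

$$E_L(q\cdot z_a)=y_a\frac{\varphi(L)}{\Phi(-L)},\qquad E_L(q\cdot z_a)^2=\tau+y_a^2\frac{L\varphi(L)}{\Phi(-L)}. \tag{18}$$

For an edge $ab$, the second derivative in the entry $M_{ab}=M_{ba}$ gives

$$E_L(z_a\cdot z_b)^2=E_L\big(|z_a|^2+|z_b|^2\big)-r. \tag{19}$$

Finally, with $|z|^2=\sum_a|z_a|^2$, Jensen's inequality yields

$$\exp\big(E_L|z|^2/4\big)\le E_L\,e^{|z|^2/4}\le 2^{mr/2}/\Phi(-L).$$

Thus $E_L|z|^2=O(L^2)$ as $L\to\infty$, and $z/L$ lies in a fixed ball with $Q_L$-probability at least $1/2$.

Since $\varphi(L)/\Phi(-L)\sim L$, (18) shows that $q\cdot z_a/L\to y_a$ in probability. By (19), $z_a\cdot z_b/L^2\to0$ in probability for every edge. We can therefore choose a bounded sequence of values of $z/L$ along which all these limits hold.

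The rows $u_a\in\mathbb R^r$ of a limit point are orthogonal on every edge. They are non-zero because $q\cdot u_a=y_a\ne0$. After normalization they form a representation of $G$. ■

Propositions 4, 6 and 7 establish the second row of Table 1. They apply to the networks of Spiess's simulations, which are chains of $m$ links carrying all $m(m+1)/2$ O-D pairs. There (C2) holds and $G$ is complete, so $\vartheta=\xi=m$. For these networks his survey is optimal in both duration and number of periods, even if only asymptotic exactness is required.

## 6. Shorter Surveys with Many Periods

The bound (12) decreases as the survey is divided more finely. This is to be expected, since many periods reveal the correlations. We now show that its exponential form is correct when $k<\tau<\vartheta$. In this section $s=0$.

We use two results of Nacu and Peres [10]. First, let $f:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. Then tosses of a coin with unknown probability $p\in J$ can be converted into one toss of a coin with probability $f(p)$, and the number of tosses used has exponential tails, uniformly on $J$ (their Theorem 2 and Proposition 21). Second, the sum of a random number of independent, identically distributed non-negative terms has exponential tails if the terms and their number do (their Proposition 12).

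**Proposition 8:** Assume (C1), and fix $\tau>k$ and a range $K$. There are constants $c,C>0$ such that, for every $r$, the survey with $r$ periods of length $\tau/r$ satisfies

$$\limsup_{N\to\infty}e_N(K)\le Ce^{-cr}.$$

**Proof:** We may assume that $r$ is large and, by Proposition 3, that the counts are normal. Write $M=M(T)$. An orthogonal transformation of the periods, followed by scaling, gives

$$\bar v=\tau^{-1}\sum_j\tilde x_j\sim\mathcal N(NV,NS/\tau)$$

and $r-1$ contrasts with law $\mathcal N(0,S)$. All these vectors are independent. By Proposition 1, the eigenvalues of $\tau\,\mathrm{Id}-M$ lie in $[\tau-k,\tau]$.

Suppose that the contrasts can be turned into a vector $Z$ with law $\mathcal N(0,\tau\,\mathrm{Id}-M)$. Put

$$w_a=\bar v_a+\sqrt{\max(\bar v_a,0)/\tau}\;Z_a.$$

Condition on $\bar v$, and replace $\bar v_a$ by $NV_a$ under the square root. Since $\bar v_a/(NV_a)\to1$ in probability, the resulting change in total variation tends to zero, uniformly on $K$. After the replacement, $w$ has law $\mathcal N(NV,N\operatorname{diag}V)$, and rounding gives the required counts by (N). It therefore suffices to generate $Z$ with error at most $Ce^{-cr}$.

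For an edge $ab$, coordinates $a$ and $b$ of a contrast have equal signs with probability

$$p_{ab}=\tfrac12+\tfrac1\pi\arcsin M_{ab}.$$

Choose $\beta>0$ such that $2m\beta<\tau-k$, and such that $|M_{ab}|+\beta<1$ for all edges and all $T\in K$. Use the sign frequencies in half of the contrasts to form a symmetric estimate $\hat M$ with unit diagonal, zeros at the other non-edges, and entries in a fixed finite grid. By Hoeffding's inequality, we can arrange that all differences $d_{ab}=M_{ab}-\hat M_{ab}$ satisfy $|d_{ab}|\le\beta/2$, except with probability exponentially small in $r$.

Condition on such a value of $\hat M$. With $\Delta$ the diagonal matrix of the degrees of $G$, we have

$$\begin{aligned}\tau\,\mathrm{Id}-M={}&(\tau\,\mathrm{Id}-\hat M-\beta\Delta)\\&+\sum_{\text{edges }ab}\Big[\frac{\beta-d_{ab}}2(e_a+e_b)(e_a+e_b)^\top+\frac{\beta+d_{ab}}2(e_a-e_b)(e_a-e_b)^\top\Big].\end{aligned} \tag{20}$$

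The first matrix on the right is known, and its eigenvalues are at least $\tau-k-3m\beta/2>0$. A normal vector with this covariance can be generated directly. It remains to generate independent centered normal variables with the variances $\sigma^2=(\beta\mp d_{ab})/2$.

On the closed interval of values $p=p_{ab}$ for which $|d_{ab}|\le\beta/2$, each such variance is a known analytic function of $p$ with values in $[\beta/4,3\beta/4]$. This interval lies in $(0,1)$ by the choice of $\beta$. Hence

$$f(p)=\tfrac14\big(\beta/\sigma^2-1\big)\in[\tfrac1{12},\tfrac34]$$

can be simulated from the sign comparisons.

We use rejection sampling with a Poisson number of trials, a device known from exact simulation [1]. Draw $Y\sim\mathcal N(0,\beta)$. Toss a number of $f(p)$-coins that is Poisson with mean $2Y^2/\beta$, and accept $Y$ if none shows heads. Otherwise start again. Given $Y$, the probability of acceptance is

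$$\exp\big(-2Y^2f(p)/\beta\big)=\exp\big(-\tfrac12Y^2(\sigma^{-2}-\beta^{-1})\big).$$

The accepted value therefore has law $\mathcal N(0,\sigma^2)$, and each attempt succeeds with probability $\sigma/\sqrt\beta\ge1/2$.

The number of attempts, the number of coins per attempt and the number of contrasts per coin all have exponential tails. So does the total number of contrasts used. The constants are uniform in $p$, and there are only finitely many values of $\hat M$.

Divide the remaining contrasts equally among the at most $m^2$ variables required in (20). Set $Z=0$ if a share runs out or if the construction is undefined for the observed $\hat M$. The total error is at most $Ce^{-cr}$. ■

Below $k$, dividing the survey more finely no longer removes the error.

**Proposition 9:** For any network and any $\tau<k$, there are a range $K$ and a constant $c>0$ such that every survey of duration $\tau$ satisfies $\liminf_Ne_N(K)\ge c$. This holds even if the rule observes all the $X_{ij}$.

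**Proof:** Let pair $i$ use $k$ links. Take $T_i^\circ=1$, and take the other entries positive and so small that

$$\lambda=\sum_an_{ia}/V_a(T^\circ)>\tau.$$

Let $K$ contain $T^\circ$ in its interior. Compare $NT^\circ$ with the matrix obtained from it by adding $\sqrt N$ to entry $i$.

The sum $\sum_jX_{ij}$ is sufficient for this comparison. By (N), the total variation distance between the two laws of $X$ tends to $2\Phi(\sqrt\tau/2)-1$. The distance between the two required laws of $v$ tends to $2\Phi(\sqrt\lambda/2)-1$. A rule cannot increase total variation distance, so the triangle inequality gives the result with $c=\Phi(\sqrt\lambda/2)-\Phi(\sqrt\tau/2)$. ■

Proposition 9 also covers Spiess's problem with observed marginal totals, in which every trip contributes to one production and one attraction. There $k=\chi=2$. If the totals are obtained by counting trips, one unit of time for the productions and another for the attractions is optimal.

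## 7. Conclusions

Three thresholds, $k\le\vartheta\le\chi^*$, govern the time needed to obtain independent Poisson link counts. Below $k$, the error on a suitable range stays bounded away from zero. Under (C2), the least heavy traffic error with $r$ equal periods decreases exponentially in $r$, and no faster, when $k<\tau<\vartheta$. It can first be made to vanish at duration $\vartheta$. Under (C3), exact independence first becomes possible at duration $\chi^*$. The three thresholds already differ on a ring of five links, where they are $2$, $\sqrt5$ and $5/2$.

These results measure the cost of satisfying the assumptions of the independent model. They do not say that processed counts give better estimates than the full likelihood of the raw counts. The constants in the error bounds depend on the network, and (12) gives no obstruction when the rule may use a sample matrix that grows with the traffic.

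Two questions remain open. Under (C2) alone, we have only placed the least duration of an exact survey between $\vartheta$ and $\chi^*$. We have also minimized the duration and the number of periods separately, and we do not know the least duration for a prescribed number of periods in general.
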